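# Sign Chambers of Matrix Product States: Frozen Dynamics and the Bond Dimension Threshold of Born Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel analysis of Guo and Draper predicts that a Born Machine of infinite bond dimension learns its data exponentially fast, even when the data set is all of $\{0,1\}^n$. We ask how large the bond dimension $D$ must be for this to happen. For real, open Matrix Product States with Gaussian initialization, the answer is of order $2^{n/2}$, although the target needs only $D=1$. For $n\ll D\ll 2^{n/2}$ and all learning rates, the normalized state stays within $o(1)$ of its initial value throughout the gradient flow, and the Kullback–Leibler divergence stays at $\gamma+\log 2$, where $\gamma$ is Euler's constant. For $D\ge 2^{\lfloor n/2\rfloor}$ and suitable learning rates, every target is learned. The constant $\gamma+\log 2$ is a floor for all sufficiently spread-out targets, and it persists under training on finite samples. For a correlated two-state Markov chain, which needs only $D=2$, the divergence remains linear in $n$ at all bond dimensions from a large constant up to an exponential.

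## 1 Introduction

Matrix Product States (MPS) describe a function of $n$ bits by a chain of small tensors. A Born Machine (BM) squares this function to obtain a probability distribution and is trained by maximum likelihood [1]. The bond dimension controls which distributions can be represented. It is much less clear which of them can be reached by training.

Guo and Draper [2] solved the training dynamics in the limit of infinite bond dimension and found convergence to the data. At finite bond dimension, Tang, Khoo and Ying [3] observed numerically that training from a random start can fail despite over-parameterization. Ben-Dov and Chen [4] pointed out that the logarithmic poles of the loss divide the real tensors into regions of constant signs, which gradient flow cannot leave. For other objectives there are positive results on the landscapes of MPS and tree networks [5, 6]. We know of no earlier bound on the best loss available in the region selected by a random initialization.

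In this paper we prove such bounds. Section 2 gives a universal floor for the loss. Section 3 shows that the dynamics freeze for the uniform data set, and finds the bond dimension at which learning becomes possible. Section 4 shows that correlations in the target make the gap linear in $n$. The proofs are in Appendices A–C.

### 1.1 Born Machines and NTK Theory

At infinite bond dimension the Neural Tangent Kernel (NTK) of a BM is a multiple $K$ of the identity. For $m$ distinct samples and partition function $Z$, the probability of each sample then evolves as [2]
$$P_x(t)=\frac1m-\Big(\frac1m-P_x(0)\Big)e^{-4mKt/Z}.$$
From this, [2] obtains a learning time independent of $n$ when $m=2^n$.

In this solution every amplitude keeps its initial sign. For $m=2^n$ the limit is therefore a vector of constant modulus with random signs. Such vectors are highly entangled [7], which suggests an obstruction at finite $D$.

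The signs of a finite MPS are not independent, however, and they are realized at bond dimension $D$ by the initial state itself. The question is how far the moduli can be changed while both the signs and the bond dimension are kept.

### 1.2 Mathematical Preliminaries and Notations

Let $n\ge3$ and $\Omega=\{0,1\}^n$. We consider the open chain
$$\Psi(x)=D^{-(n-1)/2}\,W_1^{x_1}W_2^{x_2}\cdots W_n^{x_n},$$
where the $W_1^s$ are real rows, the $W_n^s$ are real columns, and the other $W_k^s$ are real $D\times D$ matrices. Put $Z=\sum_x\Psi(x)^2$ and $\psi=\Psi/\sqrt Z$. Let $\mathcal M_D$ be the set of unit vectors $\psi$ of this form.

For a target law $q$ on $\Omega$, the loss and its gradient flow are
$$\mathcal L_q(\psi)=\sum_x q(x)\log\frac{q(x)}{\psi(x)^2},\qquad \frac{dW_k}{dt}=-\eta_k\nabla_{W_k}\mathcal L_q .\tag{1}$$
The learning rates $\eta_k>0$ are arbitrary. The initial entries are independent $\mathcal N(0,1)$ variables, and $\Psi_0$ is the initial function. Time ranges over the maximal interval of existence.

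Up to a constant change of time scale, (1) is the flow of [2] with closing bond dimension $\alpha_1=1$. Here $q$ is the law of the data, and $\eta_k=\sigma_k^{-2}$ in terms of the variance parameters of [2].

The sign disagreement and the **sign chamber** are
$$d_q(\psi)=q\{x:\psi(x)\Psi_0(x)\le0\},\qquad \mathcal C_q(\varepsilon)=\{\psi\in\mathcal M_D: d_q(\psi)\le\varepsilon\}.$$
Write $\mathcal C_q=\mathcal C_q(0)$. The loss is infinite if $\psi$ vanishes anywhere on the support of $q$. Hence, as noted in [4], every continuous path of finite loss starting at $\psi_0$ stays in $\mathcal C_q$. This includes (1) and the natural gradient flow.

We write $G$ for a standard normal variable and
$$\kappa=-\mathbb E\log G^2=\gamma+\log2=1.2703\ldots$$
The symbol $\mathbb E_q$ averages over $x\sim q$ with the tensors held fixed. The symbol $o_P(1)$ denotes a random quantity that tends to zero in probability and does not depend on $\psi$ or $t$. By rotation invariance, for each $x$,
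$$\Psi_0(x)^2\overset{d}{=}G^2\prod_{i=1}^{n-1}\frac{\chi^2_{D,i}}{D},\tag{2}$$
where the factors are independent.

## 2 Sign Chambers of MPS with Finite Bond Dimensions

### 2.1 A Universal Floor for the Loss

We need a measure of how spread out $q$ is relative to $D$. Fix a site $2\le k\le n-1$ and draw two independent strings from $q$. Let $J_-$ be the distance from $k$ to the nearest site on its left where they differ, with $J_-=\infty$ if there is none. Define $J_+$ in the same way on the right, and put
$$\delta=D\;\mathbb E\big[\min(1,J_-/D)^2+\min(1,J_+/D)^2\big].$$
Since $\delta\ge2/D$, the condition $\delta\to0$ forces $D\to\infty$.

**Example 2.1.** For the uniform law and $k=\lfloor n/2\rfloor+1$, the $J_\pm$ are geometric until they reach an end of the chain. Hence
$$\delta\le 12/D+3D\,2^{-n/2}.$$
For any law, $\delta\le 2n^2/D+D(\pi_-+\pi_+)$, where $\pi_\pm=\mathbb P(J_\pm=\infty)$ are the collision probabilities of the two sides.

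**Theorem 2.2.** *Consider any sequence of $(n,D,q,k,\varepsilon)$ along which $\delta\to0$ and $\varepsilon\to0$.*

*(a) Every $\psi\in\mathcal C_q(\varepsilon)$ satisfies $\mathcal L_q(\psi)\ge\kappa-o_P(1)$.*

*(b) Every $\psi\in\mathcal M_D$ with $\mathcal L_q(\psi)\le\varepsilon$ satisfies $|d_q(\psi)-\tfrac12|\le o_P(1)$.*

**Remark 2.3.** Part (b) applies to every optimizer, including those with large discrete steps. To learn the target, an optimizer must reverse half of the initial signs.

**Remark 2.4.** The constant $\kappa$ is optimal. Let $\bar q$ be the product of the one-site marginals of $q$. The state $\psi\propto\sqrt{\bar q}\,\Psi_0$ lies in $\mathcal C_q$, and (2) with Jensen's inequality gives
$$\mathbb E\,\mathcal L_q(\psi)\le \mathrm{KL}(q\|\bar q)+\kappa+O(n/D).\tag{3}$$
So the floor is attained for product targets when $D/n\to\infty$.

Theorem 2.2 is proved in Appendix A. The main step shows that a bounded odd function of the standardized initial amplitudes acts on all of $\mathcal M_D$ as though it were linear. This is a uniform version of Bussgang's identity [8]. It is related to the separation of polynomial components of inner-product kernels [9].

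### 2.2 Training on Finite Data Sets

A finite data set fixes the signs only at the samples. Once the sample size exceeds the number of parameters by more than a logarithmic factor, this is enough.

**Corollary 2.5.** *Let $\delta\to0$. Run (1) on the empirical law $\hat q$ of $m$ independent samples from $q$, drawn independently of the initialization. If $m/(nD^2\log n)\to\infty$, then*
$$\inf_t\mathcal L_q(\psi_t)\ge\kappa-o_P(1).$$

In particular, neither more data nor early stopping removes the floor.

## 3 Dynamics of Born Machines on the Uniform Data Set

### 3.1 Below the Threshold: Frozen Dynamics

**Theorem 3.1.** *Let $q$ be uniform on $\Omega$, and suppose that $D/n\to\infty$ and $D/2^{n/2}\to0$. For all learning rates, the flow (1) satisfies*
$$\sup_t\|\psi_t-\psi_0\|\xrightarrow{\text{Prob.}}0,\qquad \sup_t|\mathcal L_q(\psi_t)-\kappa|\xrightarrow{\text{Prob.}}0 .$$

**Remark 3.2.** In lazy training the tensors hardly move while the output learns. Here the normalized output itself hardly moves. The proof, in Appendix A, applies simultaneously to all continuous paths from $\psi_0$ along which the loss does not increase.

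### 3.2 Above the Threshold: Convergence

**Proposition 3.3.** *Let $D\ge2^{\lfloor n/2\rfloor}$ and $k=\lfloor n/2\rfloor+1$, and let $q$ be arbitrary. Fix the rates $\eta_j$ for $j\ne k$. For almost every initialization and all sufficiently large $\eta_k$, the flow (1) exists for all time and $\mathcal L_q(\psi_t)\to0$ exponentially fast.*

**Remark 3.4.** In the notation of [2], it suffices to take the variance $\sigma_k^2$ of the central tensor small. Thus the scale $2^{n/2}$ in Theorem 3.1 cannot be enlarged. It is also the scale at which an MPS can represent every function on $\Omega$. The proof is in Appendix B.

## 4 Born Machines for Markov Chains

Let $p$ be a $2\times2$ stochastic matrix with positive entries and unequal rows. Let $q$ be the law of $n$ steps of the stationary chain. Then $\sqrt q\in\mathcal M_2$. Define the collision entropy rate $h>0$ by requiring $e^{-h}$ to be the largest eigenvalue of the matrix $(p(s,t)^2)$.

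**Theorem 4.1.** *There are $c,C,D_0>0$, depending only on $p$, such that for all $n$ and all $D\ge D_0$, with probability at least $1-C/n$,*
$$\inf_{\psi\in\mathcal C_q}\mathcal L_q(\psi)\ \ge\ c\Big(n-\frac{2\log D}{h}\Big)-C\log n .$$
*In particular, this bound holds at all times along (1).*

**Remark 4.2.** For fixed $\epsilon>0$, the loss is therefore at least of order $n$ throughout the range $D_0\le D\le e^{(1-\epsilon)hn/2}$. By (3), this is the correct order for the infimum. As $p$ approaches a fair coin, $h\to\log2$, so the exponent approaches that of Section 3.

The proof is in Appendix C. A state in the chamber with small loss must overlap with $\sqrt q\,\Psi_0$, because all terms of the inner product are positive. That vector has bond dimension $2D$. We show that its overlap with every element of $\mathcal M_D$ is exponentially small, at a rate that does not deteriorate as $D$ grows.

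Exponentially small overlaps of this kind were used for products of entangled pairs in [10]. Here we need a mixing estimate for random transfer maps. Related estimates for large physical dimension appear in [11], and we prove the one needed for physical dimension two.

## 5 Conclusion

For real open Born Machines, the NTK prediction at fixed length fails for long chains unless the bond dimension is exponential. Below that scale, a random start fixes a sign pattern that prevents the learning of targets of bond dimension one or two.

Several cases are not settled here. We do not treat periodic chains or complex tensors. Proposition 3.3 does not cover equal learning rates, and Theorem 4.1 concerns training on the population loss. We conjecture that (3) gives the true rate in Theorem 4.1 when $n\to\infty$ and then $D\to\infty$. The best state in the chamber would then do no better per site than a product distribution.

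## A. The Floor and the Frozen Dynamics

Assume $D\ge6$. Write a string as $(x,s,y)$, where $s$ is the bit at site $k$. Let $\hat u_x$ and $\hat v_y$ be the initial left and right partial products, scaled to unit length. Define
$$g(x,s,y)=\hat u_xW_k^s\hat v_y,\qquad a=\langle\hat u_x,\hat u_{x'}\rangle,\qquad b=\langle\hat v_y,\hat v_{y'}\rangle .$$
The function $g$ has the signs of $\Psi_0$. Given all tensors except $W_k$, it is a centered Gaussian process with covariance $ab\,\mathbf 1_{s=s'}$. We need three lemmas.

**Lemma A.1.** *If the last site where $x$ and $x'$ differ is $k-J$, then $\mathbb Ea^4\le C\min(1,J/D)^2$. The mirror statement holds for $b$.*

*Proof.* Let $\omega$ be the cotangent of the angle between two vectors. Multiply both by the same Gaussian matrix and resolve the second image along the first. The new cotangent is distributed as
$$\omega'=\frac{\omega\chi_D+G}{\chi_{D-1}},$$
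with all variables independent. At site $k-J$ the two products receive independent matrices, which amounts to one such step from $\omega=0$. There are $J$ steps in total.

With $\mu=(\mathbb E\omega^4)^{1/2}$, we have
$$\mu'^2=\frac{D(D+2)\mathbb E\omega^4+6D\,\mathbb E\omega^2+3}{(D-3)(D-5)}\le\Big(\frac{(D+1)\mu+3}{D-5}\Big)^2 .$$
Thus $\mu'+\frac12\le\frac{D+1}{D-5}(\mu+\frac12)$. After $J\le D$ steps this gives $\mu\le CJ/D$. Finally, $|a|\le\min(1,|\omega|)$. ∎

Averaging over two independent strings from $q$, we obtain
$$\mathbb E\,\mathbb E_{q\otimes q}(a^4+b^4)\le C\delta/D.\tag{4}$$
For standard normals of correlation $\varrho$, the Hermite expansion gives $|\mathrm{Cov}(F(G),F(G'))|\le|\varrho|\,\mathbb EF(G)^2$. So if $\delta\to0$ and $\mathbb EF(G)^2<\infty$, then (4) and Chebyshev's inequality give
$$\mathbb E_qF(g)=\mathbb EF(G)+o_P(1).\tag{5}$$

The next estimate is of a classical type [12].

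**Lemma A.2.** *Let $F$ have at most linear growth, with $\mathbb EF(G)=\mathbb E\,GF(G)=0$. Let $G_1,\dots,G_4$ be jointly Gaussian standard normals whose pairwise correlations are at most $\varrho$ in modulus. Then*
$$\Big|\mathbb E\prod_iF(G_i)\Big|\le C_F\varrho^4.$$

*Proof.* For $\varrho>1/6$ use Hölder's inequality. Otherwise write the covariance as $I+\varrho R$, where $R$ has zero diagonal and entries in $[-1,1]$. For $0\le t\le1/6$, let $\phi_t$ be the density of $\mathcal N(0,I+tR)$, and put
$$H(t)=\int\prod_iF(z_i)\,\phi_t(z)\,dz.$$
The spectrum of $I+tR$ lies in $[1/2,3/2]$, so $|H^{(4)}|\le C_F$.

We have $\partial_t\phi_t=\sum_{i<j}R_{ij}\partial_i\partial_j\phi_t$. Hence $H^{(l)}(0)$ is a combination of products $\prod_i\int F\phi^{(d_i)}$ with $\sum_i d_i=2l$, where $\phi$ is the standard normal density. If $l\le3$, some $d_i$ is at most $1$, and that factor vanishes. Taylor's theorem finishes the proof. ∎

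**Lemma A.3.** *Let $f$ be bounded and odd, and let $c_f=\mathbb E\,Gf(G)$. Then*
$$\mathbb E\sup_{\psi\in\mathcal M_D}\big|\langle\psi,\sqrt q\,f(g)\rangle-c_f\langle\psi,\sqrt q\,g\rangle\big|^4\le C_f\,\delta .$$

*Proof.* Put $F(z)=f(z)-c_fz$. It suffices to treat each value of $s$ separately. Write $q_{xy}=q(x,s,y)$ and $M_{xy}=\sqrt{q_{xy}}\,F(g(x,s,y))$.

The matrix $\psi(\cdot,s,\cdot)$ has rank at most $D$ and Frobenius norm at most one. Hölder's inequality for Schatten norms gives
$$|\langle\psi(\cdot,s,\cdot),M\rangle|^4\le D\operatorname{Tr}(MM^T)^2 .$$
Each term of the trace involves the four corners of a rectangle, whose correlations are $a$, $b$ and $ab$. By Lemma A.2, the expectation of the trace over $W_k$ is at most
$$C_f\sum_{x,x',y,y'}\sqrt{q_{xy}\,q_{x'y}\,q_{xy'}\,q_{x'y'}}\;(a^4+b^4).$$
In the $a^4$ term, sum first over $y,y'$ and use
$$\Big(\sum_y\sqrt{q_{xy}q_{x'y}}\Big)^2\le\sum_yq_{xy}\sum_yq_{x'y}.$$
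Treat the $b^4$ term symmetrically. The result is at most $C_f\,\mathbb E_{q\otimes q}(a^4+b^4)$, and (4) applies. ∎

**Proof of Theorem 2.2.** (a) Fix $K$ and take $f(z)=\operatorname{sign}(z)\min(K,1/|z|)$. For $\psi\in\mathcal C_q(\varepsilon)$,
$$\exp\Big(-\tfrac12\mathcal L_q(\psi)+\mathbb E_q\log|f(g)|\Big)\le\sum\sqrt q\,|\psi|\,|f(g)|\le\langle\psi,\sqrt q\,f(g)\rangle+2K\sqrt\varepsilon .$$
The first step is Jensen's inequality. The second is Cauchy–Schwarz on the set where the signs disagree.

Apply (5) on the left and Lemma A.3 on the right. By (5) we also have $\|\sqrt q\,g\|=1+o_P(1)$. As $K\to\infty$, $c_f\to1$ and $\mathbb E\log|f(G)|\to\kappa/2$. Since $\mathcal L_q\ge0$ and $K$ is arbitrary,
$$e^{(\kappa-\mathcal L_q(\psi))/2}\le\langle\psi,\sqrt q\,g\rangle+o_P(1)\qquad\text{for all }\psi\in\mathcal C_q(\varepsilon).\tag{6}$$
The right side is at most $1+o_P(1)$, which proves (a).

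(b) If $\mathcal L_q(\psi)\le\varepsilon$, then $\sum(|\psi|-\sqrt q)^2\le\varepsilon$. Take $f(z)=\operatorname{sign}(z)\mathbf 1_{|z|>K}$. By (5),
$$|\langle\psi,\sqrt q\,f(g)\rangle|\le\mathbb P(|G|>K)+o_P(1).$$
On the other hand, $c_f\ge K\,\mathbb P(|G|>K)$. Lemma A.3 gives $|\langle\psi,\sqrt q\,g\rangle|\le1/K+o_P(1)$ for every $K$, so this overlap tends to zero uniformly.

Lemma A.3 with $f=\operatorname{sign}$ now shows that $\langle\psi,\sqrt q\operatorname{sign}g\rangle$ also tends to zero uniformly. This quantity is within $\sqrt\varepsilon$ of $1-2d_q(\psi)$. ∎

**Proof of Corollary 2.5.** Linear classifiers whose weight vector is an MPS of length $n$, physical dimension two and bond dimension $D$ have VC dimension $O(nD^2\log n)$ [13]. Condition on $\Psi_0$ and apply this to the inputs $\Psi_0(x)e_x$. The uniform law of large numbers for VC classes [15] gives
$$\mathbb E\sup_{\psi\in\mathcal M_D}|d_q(\psi)-d_{\hat q}(\psi)|\le C\sqrt{nD^2\log n/m}\to0 .$$
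Hence $\mathcal C_{\hat q}\subset\mathcal C_q(\varepsilon)$ with probability tending to one, for some deterministic $\varepsilon\to0$. Apply Theorem 2.2(a). ∎

**Proof of Theorem 3.1.** By Example 2.1, $\delta\to0$. For uniform $q$, the state in (3) is $\psi_0$, so $\mathbb E\mathcal L_q(\psi_0)\le\kappa+o(1)$. Theorem 2.2(a) and $\mathcal L_q\ge0$ give $\mathbb E(\kappa-\mathcal L_q(\psi_0))_+\to0$. Together these show that $\mathcal L_q(\psi_0)\to\kappa$ in $L^1$.

Every $\psi_t$ lies in $\mathcal C_q$ and has loss at most $\mathcal L_q(\psi_0)$. With Theorem 2.2(a), this proves the claim about the loss. By (6), $\langle\psi_t,\sqrt q\,g\rangle\ge1-o_P(1)$. Thus all the $\psi_t$, including $\psi_0$, lie within $o_P(1)$ of $\sqrt q\,g$. ∎

## B. Convergence above the Threshold

**Proof of Proposition 3.3.** Let $W'$ collect the tensors other than $W_k$, and write $\Psi=J(W')W_k$ with $J(W')$ linear. We have $2^{k-1}\le D$ and $2^{n-k}\le D$.

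The left partial products are linearly independent for tensors that copy the bits into the bond index. Since minors are polynomials, they are almost surely independent at initialization. The same holds on the right, so $J$ is almost surely onto. Fix a closed ball around $W'(0)$ on which $JJ^T\succeq\lambda I$ for some $\lambda>0$.

The loss is invariant under rescaling any one tensor, so the flow conserves every $\|W_j\|$. Hence $Z\le Z_{\max}$, with a bound independent of the rates. Writing $P=\psi^2$, we have
$$\|\nabla_\Psi\mathcal L\|^2=\frac4Z\sum_{P(x)>0}\frac{(P(x)-q(x))^2}{P(x)}\ge\frac4Z\,\mathcal L .$$
While $W'$ stays in the ball, it follows that $-\dot{\mathcal L}\ge\nu\eta_k\mathcal L$, where $\nu=4\lambda/Z_{\max}$.

Let $\eta'=\max_{j\ne k}\eta_j$. The path of $W'$ has length at most
$$\int\sqrt{-\eta'\dot{\mathcal L}}\;dt\le\sqrt{\frac{\eta'}{\nu\eta_k}}\int\frac{-\dot{\mathcal L}}{\sqrt{\mathcal L}}\,dt\le2\sqrt{\frac{\eta'\mathcal L(\psi_0)}{\nu\eta_k}} .$$
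For large $\eta_k$ it therefore never leaves the ball.

It remains to keep $Z$ away from zero. Let $N$ be the orthogonal projection onto $\ker J$, which is a smooth function of $W'$ on the ball. Since $N\dot W_k=0$, we have $\frac{d}{dt}(NW_k)=\dot NW_k$. Thus $\|NW_k\|$ changes by $O(\eta_k^{-1/2})$ in total. It starts strictly below the conserved value $\|W_k\|$. So, for large $\eta_k$,
$$Z\ge\lambda\big(\|W_k\|^2-\|NW_k\|^2\big)$$
stays bounded away from zero.

The trajectory therefore remains in a compact set on which the loss is smooth. It exists for all time, and $\mathcal L(\psi_t)\le e^{-\nu\eta_kt}\mathcal L(\psi_0)$. ∎

## C. The Linear Gap for Markov Chains

Complete the two end tensors to square Gaussian matrices and put $A_k^s=W_k^s/\sqrt D$. Then
$$\Psi_0(x)=\sqrt D\,e_1^TA_1^{x_1}\cdots A_n^{x_n}e_1.$$

For symmetric $2D\times2D$ matrices, let $\tau(X)=\operatorname{Tr}X/D$ and $\|X\|_2^2=\tau(X^2)$. The operator norm is $\|X\|$ and the trace norm is $\tau|X|$. Let $\mathcal S$ be the space of symmetric block-diagonal matrices $X=X^0\oplus X^1$.

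Let $B_k$ be the matrix with blocks $(B_k)_{st}=\sqrt{p(s,t)}\,A_k^s$. The transfer map $T_k$ sends $X\in\mathcal S$ to the block-diagonal part of $B_k^TXB_k$:
$$(T_kX)^t=\sum_sp(s,t)\,(A_k^s)^TX^sA_k^s .$$

Put $\theta=\max p(s,t)<1$, so that $\min p(s,t)=1-\theta$. In Lemmas C.1–C.4, "whp" means with probability tending to one as $D\to\infty$, with the number of sites fixed. The constants $c,C,C_0,c_1,C_1$ depend only on $p$, and not on that number.

We use three standard facts [14, 15]. Here $\Gamma$ is an $a\times b$ standard Gaussian matrix.

- **(G1)** If $a\ge b$, all singular values of $\Gamma$ lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.
- **(G2)** For deterministic $M$, $\mathbb E\|M\Gamma\|\le\|M\|_F+\sqrt b\,\|M\|$.
- **(G3)** A $K$-Lipschitz function of standard Gaussians exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2K^2}$.

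**Lemma C.1.** *Let $S=T_b\cdots T_1$, let $X\in\mathcal S$ be deterministic, and put $z(X)=(\operatorname{Tr}X^0,\operatorname{Tr}X^1)/D$. Then*
$$\mathbb E|z(SX)-z(X)p^b|^2\le C_bD^{-2}\|X\|_2^2.$$
*If $\tau(X)=0$, then $\mathbb E\|SX\|_2^2\le(\epsilon_b+C_b/D)\|X\|_2^2$, where $\epsilon_b\to0$ as $b\to\infty$.*

*Proof.* Write $\operatorname{tr}=\operatorname{Tr}/D$. For symmetric $Y$ and one matrix $A=A_k^s$, Wick's formula gives
$$\mathbb EA^TYA=(\operatorname{tr}Y)I,\qquad \operatorname{Var}\operatorname{tr}(A^TYA)=2D^{-2}\operatorname{tr}Y^2,$$
$$\mathbb E\operatorname{tr}(A^TYA)^2=(\operatorname{tr}Y)^2+(1+1/D)\operatorname{tr}Y^2 .$$
Hence $\mathbb Ez(T_1X)=z(X)p$, and
$$\mathbb E\|T_1X\|_2^2\le|z(X)p|^2+(1+1/D)\,\theta\,\|X\|_2^2 .$$
Iterating these relations gives the first claim. If $\tau(X)=0$, then $z(X)p^j=(\det p)^jz(X)$. The second claim follows with $\epsilon_b=\sum_{j=0}^b\theta^{b-j}|\det p|^{2j}$. ∎

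**Lemma C.2.** *There are $C_0$ and $b_0$ such that, for each fixed $b$, the map $S=T_b\cdots T_1$ has the following properties whp.*

*(i) $\|SI\|\le C_0$ and $\|S^*I\|\le C_0$. Moreover, $S$ has norm at most $C_0$ for each of the three norms on $\mathcal S$.*

*(ii) If $b\ge b_0$, then $SI\succeq I/C_0$ and $(S^*I)^s\succeq A_1^s(A_1^s)^T/C_0$.*

*Proof.* Let $Y_j=T_j\cdots T_1I$. Then $Y_j^t=\Gamma^TM\Gamma/D$, where $M=\bigoplus_sp(s,t)Y_{j-1}^s$ and $\Gamma$ is an independent $2D\times D$ Gaussian matrix. By Lemma C.1, the entries of $z(Y_j)$ converge in probability to numbers in $[1-\theta,2]$. By (G2), (G3) and induction,
$$\|Y_j\|^{1/2}\le\sqrt2+\sqrt\theta\,\|Y_{j-1}\|^{1/2}+o_P(1).$$
Thus $\|Y_j\|^{1/2}\le2/(1-\sqrt\theta)$ whp. Together with the lower bound on the traces, this shows that each block of each $Y_j$ has at least $cD$ eigenvalues above $c$.

Suppose both blocks of $Y_j$ have $r\ge cD$ eigenvalues above $\epsilon$. Then
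$$Y_{j+1}^t\succeq(1-\theta)\,\epsilon\,\Gamma'^T\Gamma'/D$$
for a $2r\times D$ Gaussian matrix $\Gamma'$. Apply (G1) to its first $r'=\min(\lfloor3r/2\rfloor,D)$ columns. Whp both blocks of $Y_{j+1}$ have $r'$ eigenvalues above a constant multiple of $\epsilon$. After a number of steps depending only on $p$, we reach $r=D$. Applying this to the last steps of $S$ gives the lower bound on $SI$.

For the adjoint, $(T_k^*Y)^s=A_k^s\bar Y^s(A_k^s)^T$, where $\bar Y^s=\sum_tp(s,t)Y^t$. The barred matrices obey the recursion above with $p$ and the $A$'s transposed, and their normalized traces tend to one. The same argument bounds them above and below. Since $\|A_1^s\|\le3$ whp, the claims on $S^*I$ follow.

Finally, $S$ is completely positive. Its norms for $\|\cdot\|$ and $\tau|\cdot|$ are therefore at most $\|SI\|$ and $\|S^*I\|$, respectively. The bound for $\|\cdot\|_2$ follows from the Kadison–Schwarz inequality $(SX)^2\preceq\|SI\|\,S(X^2)$. ∎

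Lemma C.1 concerns a fixed input. A trained state depends on the initialization, so we need mixing for all inputs at once.

**Lemma C.3.** *For every $\alpha>0$ there is $\ell\ge b_0$ such that, whp, $T=T_\ell\cdots T_1$ and $\rho=TI/\tau(TI)$ satisfy*
$$\|TX-\tau(TX)\rho\|_2\le\alpha\|X\|_2\qquad\text{for all }X\in\mathcal S .$$

*Proof.* Fix $\beta\in(0,1/2)$ and choose $b$ with $\epsilon_b<\beta^2$. Let $\ell=mb$, and write $T=S_m\cdots S_1$ with each $S_j$ of length $b$. Put
$$X^\circ=X-\tau(X)I/2,\qquad QX=TX-\tau(TX)\rho.$$

*Step 1: one block.* Let $X$ be deterministic, with $\|X\|\le C_0$ and $\|X\|_2\le C_0\sqrt{r/D}$. On the set where all $\|A_k^s\|\le3$, the quantity $\|S_jX^\circ\|_2$ is a $(C_b/D)$-Lipschitz function of the entries of $W$. Extend it to the whole space with the same constant. By Lemma C.1 and Markov's inequality, its median is at most $2\beta\|X\|_2$ for large $D$. So (G3) gives
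$$\mathbb P\Big(\|S_jX^\circ\|_2>C_1\beta\sqrt{r/D},\ \ \|A_k^s\|\le3\text{ throughout block }j\Big)\le e^{-\zeta rD},\tag{7}$$
where $\zeta>0$ depends on $b$ and $\beta$, but not on $m$.

Let $Y_j=S_j\cdots S_1I$. Let $\mathcal E$ be the event that:

- all $\|A_k^s\|\le3$;
- every consecutive product of the $T_k$ satisfies Lemma C.2(i);
- $\tau(Y_j)\ge1$ and $\|S_jY_{j-1}^\circ\|_2\le\sqrt2\,C_1\beta$ for all $j$.

By Lemmas C.1 and C.2, and (7) with $r=2D$, this event holds whp. On it, $Q$ has norm at most $C$ for each of the three norms.

*Step 2: inputs of rank at most $r$.* Fix $X$ with rank at most $r$ and $\|X\|\le1$, and put $X_j=S_j\cdots S_1X$. Apply (7) successively, conditioning on the earlier blocks. On $\mathcal E$, outside an event of probability at most $e^{-m\zeta rD}$, some $j$ satisfies
$$\|S_jX_{j-1}^\circ\|_2\le C_1\beta\sqrt{r/D}.$$

For this $j$ let $\mu=\tau(X_{j-1})/\tau(Y_{j-1})$, so that $|\mu|\le C_0r/D$. Then
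$$X_j-\mu Y_j=S_jX_{j-1}^\circ-\mu S_jY_{j-1}^\circ$$
has 2-norm at most $C\beta\sqrt{r/D}$. Applying the remaining blocks and using $QI=0$, we get
$$\|QX\|_2\le C\beta\sqrt{r/D}.\tag{8}$$

Each such $X$ is a product $UV^T$ of two $2D\times r$ contractions. By the volume bound, these $X$ have a $\beta$-net in operator norm of size at most $(C/\beta)^{4rD}$. Choose $m\ge b_0$ with $m\zeta\ge4\log(C/\beta)+1$. A union bound gives (8) whp on the nets for all $1\le r\le2D$. Every $X$ is within $\beta\sqrt{2r/D}$ of its net point in 2-norm. So (8) holds for all these $X$, with a larger $C$.

*Step 3: arbitrary inputs.* We use a dyadic decomposition, in the spirit of [16]. Let $X,X'\in\mathcal S$ be contractions of ranks at most $2^i$ and $2^j$. By (8) and the operator and trace norm bounds on $Q$,
$$|\tau(X'QX)|\le\frac CD\,2^{(i+j)/2}\min\big(\beta,2^{-|i-j|/2}\big).$$
For general $X$, order its eigenvalues by decreasing modulus. Let $X_{(i)}$ be the spectral part in positions $2^i,\dots,2^{i+1}-1$. Then $\sum_i2^i\|X_{(i)}\|^2\le3\operatorname{Tr}X^2$.

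Decompose $X'$ in the same way. The Schur test gives
$$|\tau(X'QX)|\le C\beta\log(1/\beta)\,\|X\|_2\|X'\|_2 .$$
Here $C$ does not depend on $\beta$, so we may take $\beta$ small enough. ∎

We next show that imposing rank $D$ at one bond costs a fixed factor. The potential combines two norms, as in the inequalities of Doeblin–Fortet and Lasota–Yorke.

**Lemma C.4.** *There are $c,\lambda>0$ and $\ell$ with the following property. Put*
$$T=T_\ell\cdots T_1,\qquad B=B_{\ell+1},\qquad T'=T_{2\ell+1}\cdots T_{\ell+2}.$$
*Whp, for every $X\succeq0$ in $\mathcal S$ and every $\hat Y$ of rank at most $D$ with $0\preceq\hat Y\preceq B^T(TX)B$, the block-diagonal part $Y$ of $\hat Y$ satisfies*
$$\tau(T'Y)+\lambda\|Y\|_2\le(1-c)\big(\tau(TX)+\lambda\|X\|_2\big).\tag{9}$$

*Proof.* Take $\ell$ from Lemma C.3, with $\alpha$ to be chosen. Put $R=T'^*I$ and $H=R^{1/2}B^T\rho BR^{1/2}$. By Lemma C.1, applied conditionally on $\rho$,
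$$\tau(H)=\tau(T'T_{\ell+1}\rho)=1+o_P(1).$$

Write $\mathbf A_k=A_k^0\oplus A_k^1$. Then $B=\mathbf A_{\ell+1}(\sqrt p\otimes I)$, where $\sqrt p$ is the entrywise square root. It is invertible because the rows of $p$ differ. By Lemma C.2(ii), the ordered eigenvalues of $H$ are at least a constant times the squared singular values of
$$\mathbf A_{\ell+1}(\sqrt p\otimes I)\mathbf A_{\ell+2}.$$

By (G1), applied to $\lfloor0.9D\rfloor$ columns, each $A_k^s$ has whp at most $0.1D+1$ singular values below $0.04$. The numbers of small singular values are subadditive under products. So $H$ has at least $3D/2$ eigenvalues above a constant $c_1>0$. Consequently, whp,
$$\tau(\Pi H)\le1+o_P(1)-c_1/2\le1-2c$$
for all orthogonal projections $\Pi$ of rank at most $D$, where $c=c_1/8$.

Write $TX=a\rho+E$, with $a=\tau(TX)\ge0$ and $\|E\|_2\le\alpha\|X\|_2$. Let $\Pi$ project onto the range of $R^{1/2}\hat YR^{1/2}$. Since $B$, $R$ and $\rho$ have bounded operator norms,
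$$\tau(T'Y)=\tau(\Pi R^{1/2}\hat YR^{1/2})\le(1-2c)\,a+C\alpha\|X\|_2,$$
$$\|Y\|_2\le\|\hat Y\|_2\le C\big(a+\alpha\|X\|_2\big).$$
The constants do not depend on $\alpha$ or $\ell$. Choose $\lambda=c/C$, and then $\alpha$ with $C\alpha(1+\lambda)\le(1-c)\lambda$. ∎

Fix this $\ell$, which depends only on $p$. Outside the good event, (9) still holds with $1-c$ replaced by
$$\Lambda=C\Big(1+\max_{k\le2\ell+1,\,s}\|A_k^s\|\Big)^{4\ell+2}.$$
By (G1), every moment of $\Lambda$ is bounded uniformly in $D$. Let $\xi$ equal $1-c$ on the good event and $\Lambda$ elsewhere. Then (9) always holds with the factor $\xi$, and
$$\mathbb E\xi^2\le1-c\qquad\text{for }D\ge D_0.\tag{10}$$

**Proof of Theorem 4.1.** Put
$$N=n-2h^{-1}\log D,\qquad k_0=\lceil h^{-1}\log D\rceil,\qquad k_i=k_0+i(\ell+1).$$
Let $M$ be the largest integer with $k_M+\ell\le n-k_0$. If $M<1$, then $N\le C$ and the claim follows from $\mathcal L_q\ge0$. So assume $M\ge1$, and note that $M\ge N/(\ell+1)-C$.

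*Step 1: from the loss to an overlap.* Let $\varphi=\sqrt q\,\Psi_0$. For $\psi\in\mathcal C_q$ we have $\langle\psi,\varphi\rangle=\sum\sqrt q\,|\psi||\Psi_0|$. Jensen's inequality gives
$$\mathcal L_q(\psi)\ge\mathbb E_q\log\Psi_0^2-\log\langle\psi,\varphi\rangle^2.\tag{11}$$
Also $\exp(-\frac14\mathbb E_q\log\Psi_0^2)\le\mathbb E_q|\Psi_0|^{-1/2}$. By (2), the right side has expectation at most $Ce^{Cn/D}$. Hence, with probability at least $1-1/n$,
$$\mathbb E_q\log\Psi_0^2\ge-Cn/D-C\log n.\tag{12}$$

*Step 2: contraction along the chain.* Let $\psi\in\mathcal M_D$ be arbitrary. View it as a matrix whose rows are indexed by the first $k$ bits, and let $\Pi_k$ project onto its column space. Then $\operatorname{rank}\Pi_k\le D$ and $\Pi_k\preceq\Pi_{k-1}\otimes I_2$.

For $x\in\{0,1\}^k$, put $u_x=e_1^TA_1^{x_1}\cdots A_k^{x_k}$. Let $F_k$ be the matrix with rows
$$\big(\sqrt{q(x,0)}\,u_x,\ \sqrt{q(x,1)}\,u_x\big),$$
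where $q(x,t)$ is the marginal of the first $k+1$ bits. Put $\hat X_k=F_k^T\Pi_kF_k$, and let $X_k$ be its block-diagonal part. The Markov property gives
$$0\preceq\hat X_k\preceq F_k^T(\Pi_{k-1}\otimes I_2)F_k=B_k^TX_{k-1}B_k,\qquad\operatorname{rank}\hat X_k\le D .$$
In particular $X_k\preceq T_kX_{k-1}$. So (9) applies with $X=X_{k_{i-1}}$ and $\hat Y=\hat X_{k_i}$, with a factor $\xi_i$ distributed as $\xi$. Iterating,
$$\|X_{k_M}\|_F\le C\Lambda_1\,\xi_1\cdots\xi_M\,\|X_{k_0}\|_F,\tag{13}$$
where $\Lambda_1$ is distributed as $\Lambda$. These factors do not depend on $\psi$.

The $\xi_i$ with even indices depend on disjoint sets of tensors, and so do those with odd indices. Cauchy–Schwarz and (10) give
$$\mathbb E\,\xi_1\cdots\xi_M\le(1-c)^{M/2}.$$

*Step 3: the two ends.* Let $k=k_M$. For $y\in\{0,1\}^{n-k}$, put $v_y=A_{k+1}^{y_1}\cdots A_n^{y_{n-k}}e_1$. Define $U,V\in\mathcal S$ by
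$$U^t=\sum_{x\in\{0,1\}^{k_0}}q(x,t)\,u_x^Tu_x,\qquad V^t=\sum_{y:\,y_1=t}q(y\mid y_1)\,v_yv_y^T .$$
Then $0\preceq X_{k_0}\preceq U$, and
$$\langle\psi,\varphi\rangle^2\le\|(\Pi_k\otimes I)\varphi\|^2=D\operatorname{Tr}(X_kV)\le D\|X_k\|_F\|V\|_F.\tag{14}$$

Each $\|u_x\|^2$ is a product of at most $n$ independent variables $\chi_D^2/D$, so $\mathbb E\|u_x\|^8\le e^{Cn/D}$. For $x\ne x'$, Lemma A.1 and Cauchy–Schwarz then give
$$\mathbb E\langle u_x,u_{x'}\rangle^2\le Ce^{Cn/D}\,n/D.$$
By Perron–Frobenius, $\sum_xq(x)^2\le Ce^{-hk_0}\le C/D$. Therefore
$$\mathbb E\|U\|_F^2\le\sum_{x,x'}q(x)q(x')\,\mathbb E\langle u_x,u_{x'}\rangle^2\le Ce^{Cn/D}\,n/D .$$
The same bound holds for $V$, because $n-k\ge k_0$.

Combine (13) and (14). Apply Markov's inequality separately to $\Lambda_1$, to $\xi_1\cdots\xi_M$, and to $D\|U\|_F\|V\|_F$. With probability at least $1-3/n$,
$$\sup_{\psi\in\mathcal M_D}\langle\psi,\varphi\rangle^2\le Cn^4e^{Cn/D}(1-c)^{M/2}.$$

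Together with (11) and (12), this gives
$$\mathcal L_q(\psi)\ge c'N-Cn/D-C\log n\qquad\text{for all }\psi\in\mathcal C_q,$$
where $c'>0$ depends only on $p$. Finally, $n/D\le N/D+C$. Enlarging $D_0$ absorbs the term $CN/D$ into $c'N/2$. ∎
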